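# Online Bilateral Trade: A Short Proof that the Distributional Benchmark Is Attainable

Claude

*Autonomous unpublished manuscript*

**Abstract:** In repeated bilateral trade, an intermediary posts one price to a seller and one to a buyer, and learns only whether they trade. For i.i.d. valuations with bounded density, [15] shows that a globally budget-balanced learner can achieve $\widetilde O(T^{3/4})$ pseudo-regret against the best distribution over price pairs that is budget balanced in expectation. The known proofs combine a learner that collects profit with another that spends it. This work gives a short, self-contained proof with a single learner. Among the price pairs it can afford, the learner optimistically maximizes gain from trade plus a multiple of profit, where the multiple is an explicit function of the current budget. The only external result needed for the pseudo-regret bound is Hoeffding's inequality.

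**Key-words:** bilateral trade; online learning; global budget balance; one-bit feedback; distributional benchmark; upper confidence bounds

## 1. Introduction

### 1.1. Background and Motivation

An intermediary between a seller and a buyer would like the good to change hands whenever the buyer values it more. By the theorem of [14], incentives and voluntary participation generally make this impossible without a subsidy. The online version of the problem, due to [5], asks how well an intermediary can do by posting prices repeatedly when the distribution of the valuations is unknown.

Global budget balance, proposed in [3], lets the profit of some rounds pay for the losses of others. The matching benchmark is the best distribution over price pairs with non-negative expected profit. No algorithm approaches it against an adversary [3]. For i.i.d. valuations with bounded density, however, $\widetilde O(T^{3/4})$ pseudo-regret is attainable. This is Theorem 6.1 of [15], and a high-probability form appears in [13].

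Two routes to this result are known. The first [13, 15] has three phases, which collect a reserve, explore, and then solve an optimistic linear program in every round. The second [12] switches between a profit maximizer and a primal-dual method. It also handles corrupted markets, which are not considered here. Both routes must analyze a separate profit learner and then reconcile what it earns with what the rest of the algorithm spends. The present work removes that learner, as summarized below.

| | Three-phase [13, 15] | Primal-dual [12] | This work |
|---|---|---|---|
| Price grids | additive and multiplicative | additive and multiplicative | additive |
| Separate profit learner | run up to a stopping time | run whenever the budget is low | none |
| Choice of prices | a linear program per round | exponential weights with importance-weighted probes | largest index |
| Budget analysis | high-probability bound on the deficit | dual regret on intervals, split at the last profit round | one telescoping sum |
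| Results imported from [3] | benchmark and profit comparisons | guarantee of the profit learner | none |

Table 1: Ingredients of the proofs of the $\widetilde O(T^{3/4})$ bound.

### 1.2. Overview of Results

The main result, Theorem 4.1, gives a deterministic algorithm that uses one-bit feedback, never has a negative budget, and has pseudo-regret

$$O\Big(\big(\sigma+\sqrt{\log T}\big)\,T^{3/4}\log T\Big)$$

against the distributional benchmark, where $\sigma$ bounds the density. This is the guarantee of [15], in the same model and with arbitrary correlation between seller and buyer. The algorithm attaining it is different, and that change is what shortens the proof.

The algorithm does not need to know $\sigma$, and only the two marginal densities need to be bounded. The analysis in [15] gives the same expression with $\log T$ in place of $\sqrt{\log T}$. Corollary 4.1 recovers the high-probability form of [13].

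### 1.3. Key Concepts

**Shared samples.** Gain from trade equals profit plus the surplus kept by the two agents. Profit is observed. The surplus can be estimated from samples shared among pairs with a common price. This decomposition is due to [5] for equal prices, and its extension and the sharing of samples are due to [13, 15].

**Affordable pairs.** A pair is affordable if a trade at that pair would leave the budget non-negative, as in the protocol of [3]. The surplus at an affordable pair is determined by trade probabilities at other affordable pairs. Hence no reserve is needed before exploration starts. The learner can run UCB [1] over the currently available pairs, as in sleeping bandits [9].

**Budget as a multiplier.** The weight given to profit rises as the budget falls. Reading a multiplier off a stored resource is the perturbed Lyapunov technique of [8], and multipliers driven by a queue are combined with confidence bounds in [11]. A Lagrangian with a multiplier of order $\log T$ is used for bilateral trade in [12].

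**Profit controls the benchmark.** Up to a small additive term, the benchmark is at most $O(\log T)$ times the best expected profit. This is known from Proposition 3.3 and Theorem 6.3 of [3], and both earlier routes use it. Lemma 4.4 proves it directly, by a split into two one-sided terms similar in spirit to [4].

The observation that joins these ideas is Lemma 4.5: *at every budget level, including zero, some affordable pair has Lagrangian value nearly as large as the benchmark*. It is therefore unnecessary to know how often the budget runs low, or how long it takes to recover.

## 2. Repeated Bilateral Trade

### 2.1. Framework

**The learning protocol.** The horizon $T\ge4$ is known. The valuations $(s_t,b_t)$, $t=1,\dots,T$, are independent copies of a pair $(S,B)$ with unknown distribution on $[0,1]^2$. In round $t$ the learner posts $a_t=(p_t,q_t)\in[0,1]^2$, offering $p_t$ to the seller and $q_t$ to the buyer. It observes only the bit $z_t=\mathbb I\{s_t\le p_t,\ q_t\le b_t\}$.

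**Objective functions.** For $a=(p,q)$, let $Z(a)=\mathbb I\{S\le p,\ q\le B\}$. The trade probability, expected gain from trade and expected profit are

$$F(a)=\mathbb E[Z(a)],\qquad \mathrm{GFT}(a)=\mathbb E[(B-S)Z(a)],\qquad \mathrm{Pro}(a)=(q-p)F(a).$$

**Global budget balance.** The profit of round $t$ is $\pi_t=(q_t-p_t)z_t\in[-1,1]$. The budget starts at $BB_0=0$ and evolves as $BB_t=BB_{t-1}+\pi_t$. The learner must guarantee $BB_T\ge0$ with probability one.

**Benchmark and regret.** A distribution $\gamma$ on $[0,1]^2$ is *feasible* if $\mathbb E_{a\sim\gamma}[\mathrm{Pro}(a)]\ge0$. The benchmark and the pseudo-regret are

$$\mathrm{OPT}=\sup_{\gamma\text{ feasible}}\mathbb E_{a\sim\gamma}[\mathrm{GFT}(a)],\qquad \mathcal R_T=T\cdot\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^T\mathrm{GFT}(a_t)\Big].$$

Logarithms are natural, and $x^+=\max\{x,0\}$.

### 2.2. Further Assumptions

Each of $S$ and $B$ is assumed to have a density bounded by $\sigma$, which forces $\sigma\ge1$. This holds whenever the joint density is bounded by $\sigma$, as assumed in [15]. The assumption is used only to round prices in Lemma 4.5.

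## 3. Price Discretization and Algorithm

### 3.1. Additive Grid

Given a confidence parameter $\delta\in(0,1)$, set

$$K=\lceil T^{1/4}\rceil,\qquad \mathcal G_K=\Big\{\frac1K,\frac2K,\dots,1\Big\}^2,\qquad r=\sqrt{\log\frac{4K^2T}{\delta}},\qquad \Lambda=1+\log T.$$

Then $T^{1/4}\le K\le2T^{1/4}$, $r\ge1$ and $\Lambda\ge2$.

The *hook* of $a=(p,q)\in\mathcal G_K$ consists of the grid pairs obtained by lowering the seller's price or by raising the buyer's price:

$$H(a)=\{(x,q)\in\mathcal G_K:x<p\}\ \cup\ \{(p,y)\in\mathcal G_K:y>q\}.$$

Let $N_t(a)$ be the number of times $a$ is posted before round $t$. Let $X_j(a)$ be the bit observed the $j$-th time $a$ is posted. The estimators of the agents' surplus and of the profit are

$$\widehat W(a)=\frac1{K^2}\sum_{h\in H(a)}\sum_{j=1}^KX_j(h),\qquad \overline{\mathrm{Pro}}_t(a)=\frac{q-p}{N_t(a)}\sum_{j=1}^{N_t(a)}X_j(a).$$

### 3.2. Single-Phase Learning Algorithm

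The affordable set and the multiplier of round $t$ are

$$\mathcal C_t=\{(p,q)\in\mathcal G_K:\ p-q\le BB_{t-1}\},\qquad \lambda_t=\Big(1-\frac{BB_{t-1}}{\sqrt T}\Big)^{+}\log T.$$

> **Algorithm 1** Affordable-UCB
>
> In each round $t=1,\dots,T$, breaking ties in a fixed order:
>
> 1. *(Exploration round.)* If some $a\in\mathcal C_t$ has $N_t(a)<K$, post it.
> 2. *(Optimization round.)* Otherwise, post the pair $a\in\mathcal C_t$ that maximizes
> $$I_t(a)=\widehat W(a)+(1+\lambda_t)\Big(\overline{\mathrm{Pro}}_t(a)+\frac{r}{\sqrt{N_t(a)}}\Big).$$

**The budget is never negative.** If $BB_{t-1}\ge0$, then $\mathcal C_t$ contains every grid pair with $p\le q$, so it is non-empty. Posting a pair of $\mathcal C_t$ gives $BB_t\ge0$ whether or not trade occurs. By induction, $BB_t\ge0$ for all $t$, and hence $1\le1+\lambda_t\le\Lambda$.

**The index is well defined.** Lowering $p$ or raising $q$ preserves affordability, so $H(a)\subseteq\mathcal C_t$ for every $a\in\mathcal C_t$. In an optimization round, all the bits in $I_t(a)$ have therefore been observed.

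### 3.3. Following Analysis

Define the Lagrangian of round $t$ and its best affordable value by

$$\mathcal L_t(a)=\mathrm{GFT}(a)+\lambda_t\,\mathrm{Pro}(a),\qquad \mathcal L_t^\star=\max_{a\in\mathcal C_t}\mathcal L_t(a).$$

Note that $|\mathcal L_t|\le\Lambda$. The proof rests on the identity

$$T\cdot\mathrm{OPT}-\sum_{t=1}^T\mathrm{GFT}(a_t)=\sum_{t=1}^T\big(\mathcal L_t^\star-\mathcal L_t(a_t)\big)+\sum_{t=1}^T\lambda_t\,\mathrm{Pro}(a_t)+\sum_{t=1}^T\big(\mathrm{OPT}-\mathcal L_t^\star\big).\tag{1}$$

Lemmas 4.2, 4.3 and 4.5 handle the three sums, in this order.

## 4. Realistic Feedback

### 4.1. Estimator of the Gain From Trade

The quantity estimated by $\widehat W(a)$ is $W(a)=\frac1K\sum_{h\in H(a)}F(h)$. The first lemma is a discrete form of the decomposition in [5, 15].

**Lemma 4.1.** *For every $a\in\mathcal G_K$,*

$$|\mathrm{GFT}(a)-\mathrm{Pro}(a)-W(a)|\le\frac2K.$$

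*Proof.* Let $a=(p,q)$. If $Z(a)=0$, no pair of $H(a)$ trades. If $Z(a)=1$, the pairs of $H(a)$ that trade correspond to the grid prices in $[S,p)$ and in $(q,B]$. Their numbers are within $1$ of $K(p-S)$ and $K(B-q)$, respectively. In both cases

$$\Big|\big((B-S)-(q-p)\big)Z(a)-\frac1K\sum_{h\in H(a)}Z(h)\Big|\le\frac2K.$$

Taking expectations proves the claim. □

### 4.2. Regret over the Affordable Grid

The first sum in (1) is bounded by the usual UCB argument.

**Lemma 4.2.** *With probability at least $1-\delta$,*

$$\sum_{t=1}^T\big(\mathcal L_t^\star-\mathcal L_t(a_t)\big)\le27\,r\Lambda\,T^{3/4}.$$

*Proof.* **Step 1: The clean event.** Given the past, $z_t$ is Bernoulli with mean $F(a_t)$. The law of $(a_t,z_t)_{t\le T}$ is therefore unchanged if independent bits $X_j(a)\sim\mathrm{Bernoulli}(F(a))$, for $a\in\mathcal G_K$ and $j\le T$, are drawn in advance and revealed as the pairs are posted. This is the standard reward-stack model [10], and the rest of the proof takes place in it.

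Hoeffding's inequality [7] states that a sum of $n$ independent variables with values in $[0,c]$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(nc^2))$. Now $\widehat W(a)$ has mean $W(a)$ and is a sum of at most $2K^2$ independent terms in $[0,1/K^2]$. Hence, for fixed $a\in\mathcal G_K$ and $1\le n\le T$, each of the inequalities

$$|\widehat W(a)-W(a)|\le\frac rK,\qquad\Big|\frac1n\sum_{j=1}^nX_j(a)-F(a)\Big|\le\frac r{\sqrt n}$$

fails with probability at most $2e^{-r^2}$. By a union bound, all of them hold with probability at least $1-4K^2Te^{-r^2}=1-\delta$. Assume that they do.

**Step 2: One optimization round.** For $a\in\mathcal C_t$,

$$I_t(a)-\mathcal L_t(a)=\Big[\widehat W(a)-\mathrm{GFT}(a)+\mathrm{Pro}(a)\Big]+(1+\lambda_t)\Big[\overline{\mathrm{Pro}}_t(a)-\mathrm{Pro}(a)+\frac r{\sqrt{N_t(a)}}\Big].$$

By Lemma 4.1, the first bracket has absolute value at most $(r+2)/K\le3r/K$. Since $|q-p|\le1$, the second lies in $[0,\,2r/\sqrt{N_t(a)}]$. As $a_t$ maximizes $I_t$ over $\mathcal C_t$,

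$$\mathcal L_t^\star\le I_t(a_t)+\frac{3r}K\le\mathcal L_t(a_t)+\frac{6r}K+\frac{2r\Lambda}{\sqrt{N_t(a_t)}}.$$

**Step 3: Summation.** By Cauchy–Schwarz, the sum of $1/\sqrt{N_t(a_t)}$ over the optimization rounds is at most

$$\sum_{a\in\mathcal G_K}\sum_{n=1}^{N_{T+1}(a)}\frac1{\sqrt n}\le2\sum_{a\in\mathcal G_K}\sqrt{N_{T+1}(a)}\le2K\sqrt T.$$

There are at most $K^3$ exploration rounds, and each contributes at most $2\Lambda$. The sum in the statement is thus at most

$$2\Lambda K^3+\frac{6rT}K+4r\Lambda K\sqrt T\le(16+3+8)\,r\Lambda\,T^{3/4}.\qquad\square$$

### 4.3. Budget and Profit

The second sum in (1), written with realized profits, is controlled by the telescoping argument familiar from online gradient descent.

**Lemma 4.3.** *On every run, $\sum_{t=1}^T\lambda_t\pi_t\le\sqrt T\log T$.*

*Proof.* Let $\eta=\log T/\sqrt T$, so that $\lambda_t=\eta(\sqrt T-BB_{t-1})^+$, and define $\lambda_{T+1}$ by the same formula. Since $BB_t=BB_{t-1}+\pi_t$, one has $0\le\lambda_{t+1}\le(\lambda_t-\eta\pi_t)^+$. Squaring and using $|\pi_t|\le1$ gives

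$$\lambda_{t+1}^2\le\lambda_t^2-2\eta\lambda_t\pi_t+\eta^2.$$

Summing over $t$ yields $2\eta\sum_t\lambda_t\pi_t\le\lambda_1^2+\eta^2T=2\eta^2T$. Dividing by $2\eta$ proves the claim. □

When the budget is low, the learner can still afford the grid pairs with $p\le q$. The next lemma compares the benchmark with

$$\rho=\sup_{0\le p\le q\le1}\mathrm{Pro}(p,q)\ \ge0.$$

**Lemma 4.4.** $\mathrm{OPT}\le\frac12\rho\log T+2T^{-1/4}$.

*Proof.* For every $(p,q)\in[0,1]^2$,

$$\begin{aligned}
\mathrm{GFT}(p,q)+\mathrm{Pro}(p,q)&=\mathbb E\big[\big((B-p)+(q-S)\big)Z(p,q)\big]\\
&\le\mathbb E\big[(B-p)^+\,\mathbb I\{S\le p\}\big]+\mathbb E\big[(q-S)^+\,\mathbb I\{q\le B\}\big]\\
&=\int_0^{1-p}F(p,p+u)\,du+\int_0^qF(q-u,q)\,du.
\end{aligned}$$

Each integrand is the trade probability of a pair that earns $u$ per trade, so it is at most $\min\{1,\rho/u\}$. Each integral is therefore at most

$$T^{-1/4}+\int_{T^{-1/4}}^1\frac\rho u\,du=T^{-1/4}+\frac14\rho\log T.$$

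To conclude, average over a feasible $\gamma$ and drop its expected profit, which is non-negative. □

### 4.4. Discretization Error and Total Regret Upper Bound

The third sum in (1) is small term by term.

**Lemma 4.5.** *In every round of every run, $\mathrm{OPT}-\mathcal L_t^\star\le4\sigma\Lambda\,T^{-1/4}$.*

*Proof.* **Step 1: Continuous prices.** If $BB_{t-1}\ge1$, let $D=[0,1]^2$. Every feasible $\gamma$ satisfies $\mathbb E_\gamma[\mathcal L_t]\ge\mathbb E_\gamma[\mathrm{GFT}]$, so $\sup_D\mathcal L_t\ge\mathrm{OPT}$.

If $BB_{t-1}<1$, let $D=\{(p,q)\in[0,1]^2:p\le q\}$. In this case $\lambda_t\ge\frac12\log T$, because $T\ge4$. Moreover $\mathrm{GFT}\ge0$ on $D$, because a trade there implies $S\le B$. By Lemma 4.4,

$$\sup_D\mathcal L_t\ge\tfrac12\rho\log T\ge\mathrm{OPT}-2T^{-1/4}.$$

In both cases, every grid pair in $D$ is affordable.

**Step 2: Rounding.** Given a pair in $D$, round both prices up to the nearest grid price. Rounding preserves $p\le q$, so the new pair lies in $D$, and hence in $\mathcal C_t$.

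Each price increases by at most $1/K$. Thus $q-p$ changes by at most $1/K$, and the density bound shows that the trade indicator changes with probability at most $2\sigma/K$. Consequently, $\mathrm{GFT}$ and $\mathrm{Pro}$ each change by at most $(2\sigma+1)/K\le3\sigma/K$. It follows that

$$\mathcal L_t^\star\ge\sup_D\mathcal L_t-\frac{3\sigma\Lambda}K\ge\mathrm{OPT}-(2+3\sigma\Lambda)\,T^{-1/4}.$$

Since $2\le\sigma\Lambda$, the claim follows. □

The three bounds now give the main result.

**Theorem 4.1.** *Suppose that the valuation pairs are i.i.d. with joint density bounded by $\sigma$, or more generally with both marginal densities bounded by $\sigma$. Under one-bit feedback, Algorithm 1 with $\delta=1/T$ keeps $BB_t\ge0$ in every round of every run, and its pseudo-regret against the distributional benchmark satisfies*

$$\mathcal R_T\le(4\sigma+30r)\,\Lambda\,T^{3/4}=O\Big(\big(\sigma+\sqrt{\log T}\big)\,T^{3/4}\log T\Big)=\widetilde O(T^{3/4}).$$

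*Proof.* Budget balance was shown in Section 3.2. Take expectations in (1).

The first sum never exceeds $2\Lambda T$. By Lemma 4.2 with $\delta=1/T$, its expectation is at most $27r\Lambda T^{3/4}+2\Lambda$.

For the second sum, $\lambda_t$ and $a_t$ are determined by the past, so $\mathbb E[\lambda_t\mathrm{Pro}(a_t)]=\mathbb E[\lambda_t\pi_t]$. By Lemma 4.3, its expectation is at most $\Lambda\sqrt T$.

The third sum is at most $4\sigma\Lambda T^{3/4}$ by Lemma 4.5. Adding the three bounds and using $2+\sqrt T\le3rT^{3/4}$ completes the proof. □

One more concentration inequality gives the high-probability statement.

**Corollary 4.1.** *Under the same assumptions, for any $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-2\delta$*

$$T\cdot\mathrm{OPT}-\sum_{t=1}^T\mathrm{GFT}(a_t)\le(4\sigma+30r)\,\Lambda\,T^{3/4}.$$

*Proof.* The terms $\lambda_t(\mathrm{Pro}(a_t)-\pi_t)=\lambda_t(q_t-p_t)(F(a_t)-z_t)$ are martingale differences of absolute value at most $\Lambda$. By the Azuma–Hoeffding inequality [2, 7], their sum exceeds $x>0$ with probability at most $\exp(-x^2/(2T\Lambda^2))$. For $x=r\Lambda\sqrt{2T}$, this bound is $e^{-r^2}\le\delta$.

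Outside that event, Lemma 4.3 bounds the second sum in (1) by $\Lambda\sqrt T+r\Lambda\sqrt{2T}\le3r\Lambda T^{3/4}$. Lemmas 4.2 and 4.5 bound the other two sums. □

## 5. Conclusion

The $\widetilde O(T^{3/4})$ guarantee against the distributional benchmark follows from a single index rule on a single grid. Restricting the rule to affordable pairs enforces budget balance. Tying the multiplier to the budget makes this restriction nearly free in every round. What remains is a standard UCB estimate and a telescoping sum.

As noted in [13], the lower bound of [6] shows that the exponent $3/4$ cannot be improved. The present work does not determine whether the logarithmic factors are necessary.
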